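# Stationarity in Adversarial Training with Inexact Attacks: No Error Floor, at an Exponential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training sees its worst-case loss only through an attack. Sert (2026) bounded the cost of reaching a $(\rho,\zeta)$-stationary point, where the gradients of perturbations within $\rho$ of the worst case average to a vector of norm at most $\zeta$. That theorem needs a fixed finite list of candidate perturbations and global smoothness constants. We remove both assumptions. Our guarantee concerns the true inner maximum, with an attack that is rerun at every iterate and may fall short by $\eta$. Earlier dimension-free analyses of such attacks stall at $\zeta\approx\sqrt{\beta\eta}$, where $\beta$ is the smoothness constant. We reach every $\zeta>0$, for every $\rho>\eta$. The number of queries does not depend on the dimensions, the sample size, or the number of candidates. It is exponential in $m=\beta\eta/\zeta^2$, and we prove that this is unavoidable: every randomized algorithm needs $\exp(\Omega(m/\log m))$ queries, even in polynomial dimension and for $\rho\gg\eta$. The logarithm of the optimal query complexity is therefore $m$, up to logarithmic factors.

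***Keywords*:** minimax optimization; adversarial training; inexact maximization; approximate stationarity; query complexity.

## 1 Introduction

Adversarial training minimizes the largest loss that a perturbation of each input can cause (Madry et al., 2018). The inner problem is not concave, so an attack solves it only approximately. The attack is run again whenever the weights change. Its gradients therefore need not belong to any fixed objective.

Sert (2026, Theorem 9 and Corollary 10) analyses the case of $K$ frozen candidates per example. There, a small gradient of the entropically smoothed loss implies $(\rho,\zeta)$-stationarity of the maximum over the candidates. Stochastic gradient descent reaches such a point in expectation after

$$O\Big(\Big(\beta+\frac{G^2}{\rho}\log\frac{GK}{\zeta}\Big)D\Big(\frac1{\zeta^2}+\frac{\sigma^2}{\zeta^4}\Big)\Big)\tag{1}$$

iterations. Here $G$ bounds the gradients, $D$ is the initial gap, and $\sigma^2$ is the gradient variance. That paper notes two gaps between the theorem and training: the candidates must be fixed, and $G$ and $\beta$ must be global.

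We ask what remains true for the actual inner maximum and a regenerated attack with error $\eta$. Write $m=\beta\eta/\zeta^2$. We prove four things.

- A stationarity transfer holds for regenerated attacks, and $\eta$ puts no floor under $\zeta$ (Theorem 3).
- The constants $G$ and $\beta$ are needed only on a ball whose radius does not depend on them (Corollary 4).
- For every $\rho>\eta$, a dimension-free budget of $\exp(\tilde O(1+m))$ queries suffices (Theorem 5).
- Every randomized algorithm needs $\exp(\Omega(m/\log m))$ queries (Theorem 9).

Section 2 discusses earlier work. Section 3 contains the algorithms and all proofs. Section 4 combines the bounds and lists their limits, and Section 5 concludes.

## 2 Related Work

Three lines of work bear on the question: smoothing (Section 2.1), inexact maximization (Section 2.2), and the complexity of stationarity (Section 2.3).

### 2.1 Smoothing and fixed candidates

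Stationarity defined through nearly active gradients is classical (Demyanov & Malozemov, 1974). We use the per-example version of Sert (2026). Liu et al. (2025) study stochastic log-mean-exp smoothing and convergence to Clarke stationary points. Luo et al. (2026) smooth a sampled inner problem, with an error governed by the covering radius of the sample. These guarantees rely on an inner approximation whose error can be driven to zero.

### 2.2 Inexact inner maximization

The nearest result for our attack model is due to Jin et al. (2020). They extend the analysis of Davis & Drusvyatskiy (2019) to an $\eta$-accurate maximization oracle. After $T$ steps, the expected squared gradient norm of the Moreau envelope is at most $O(T^{-1/2})+4\beta\eta$. The last term does not decay. Sinha et al. (2018) and Wang et al. (2019) obtain similar floors under strong concavity assumptions. Hare et al. (2016) give asymptotic guarantees for an inexact bundle method.

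Exchange methods keep the perturbations found so far (Blankenship & Falk, 1976). We also reuse perturbations. The classical termination argument uses compactness and gives no dimension-free count. We know of no earlier dimension-free upper bound for $\zeta\ll\sqrt{\beta\eta}$, and of no superpolynomial lower bound for $\rho>\eta$.

### 2.3 Complexity of stationarity

Learning a descent direction by online gradient steps (Zinkevich, 2003) is the idea of Cutkosky et al. (2023). Our first algorithm nests such learners. Our second uses the null-step estimate of proximal bundle methods (Kiwiel, 2000). With exact oracles, Li & Pan (2026) show that $\beta G^2D/\zeta^4$ is the optimal order for Moreau stationarity of weakly convex functions.

Our lower bound borrows the product chain, the random embedding, and the radial truncation from Carmon et al. (2020). Its edge penalties resemble the tridiagonal quadratic of Nesterov (2004). The new ingredient is a tree of exponentially many losses that share a descent direction.

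## 3 Methodology

Section 3.1 fixes the model. Sections 3.2 to 3.4 prove the upper bounds, and Sections 3.5 and 3.6 prove the lower bound. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 Problem setting

Example $i\in\{1,\dots,n\}$ has a compact perturbation set $\Delta_i\subset\mathbb R^d$ and a loss $\ell_i(\theta,\delta)\ge0$, with $\theta\in\mathbb R^p$. The loss and its $\theta$-gradient $\nabla\ell_i$ are jointly continuous. Put

$$\Phi_i(\theta)=\max_{\delta\in\Delta_i}\ell_i(\theta,\delta),\qquad R(\theta)=\frac1n\sum_i\Phi_i(\theta).$$

The starting point satisfies $R(\theta_{\rm init})-\inf R\le D$, where $D>0$. A perturbation $\delta\in\Delta_i$ is *$\rho$-active* at $\theta$ if $\ell_i(\theta,\delta)\ge\Phi_i(\theta)-\rho$. Define

$$\mathcal G_\rho(\theta)=\frac1n\sum_i\operatorname{conv}\{\nabla\ell_i(\theta,\delta):\delta\in\Delta_i\text{ is $\rho$-active}\},\qquad s_\rho(\theta)=\operatorname{dist}(0,\mathcal G_\rho(\theta)).$$

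The set $\mathcal G_\rho(\theta)$ is compact and convex. A point is $(\rho,\zeta)$-stationary if $s_\rho(\theta)\le\zeta$. When each $\Delta_i$ has $K$ elements, this is the criterion of Sert (2026).

An *attack* is a measurable, possibly randomized map $(i,\theta)\mapsto A_i(\theta)\in\Delta_i$. It need not be continuous. Its *shortfall* is $\Phi_i(\theta)-\ell_i(\theta,A_i(\theta))$. A *query* is one attack call, or one evaluation of a loss and its gradient. The following assumptions refer to a convex set $U$.

**Assumption 1.** For all $i$ and $\delta$, the map $\nabla\ell_i(\cdot,\delta)$ is bounded in norm by $G$ and is $\beta$-Lipschitz on $U$.

**Assumption 2.** For each $\theta\in U$ and uniformly random $i$, the shortfall has mean at most $\eta$. It exceeds $\rho_0$ with probability at most $\alpha$.

An attack is *$\eta$-accurate* if its shortfall never exceeds $\eta$. Assumption 2 then holds with $\rho_0=\eta$ and $\alpha=0$.

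Let $u_\theta$ be the normalized least-norm element of $\mathcal G_\rho(\theta)$, with $u_\theta=0$ if that element is zero.

**Lemma 1 (Almost active perturbations).** Let Assumption 1 hold, let $\theta\in U$, and let $i$ be uniform. Suppose a random $\delta\in\Delta_i$ is $\rho$-active at $\theta$ except with probability $\alpha$. Then $\mathbb E\langle\nabla\ell_i(\theta,\delta),u_\theta\rangle\ge s_\rho(\theta)-2G\alpha$.

*Proof.* Replace $\delta$ by an exact maximizer whenever it is not $\rho$-active. This moves the mean gradient by at most $2G\alpha$ and places it in $\mathcal G_\rho(\theta)$. By the projection inequality, every $g\in\mathcal G_\rho(\theta)$ has $\langle g,u_\theta\rangle\ge s_\rho(\theta)$. ▫

### 3.2 Replaying the attack along a path

A step-by-step analysis loses $\eta$ at every step. We instead carry perturbations backward along a path and lose $\eta$ once per path.

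A *path* is a sequence $P=(\theta_0,\dots,\theta_j)$ with steps of length at most $r$. Its tail is $P'=(\theta_1,\dots,\theta_j)$. Define the *replay* $\operatorname{Rep}_i(P)$ recursively. If $j=0$, it is $A_i(\theta_0)$. Otherwise draw $\delta'=\operatorname{Rep}_i(P')$ and $\delta''=A_i(\theta_0)$, and return the one with the larger loss at $\theta_1$. This takes $3j+1$ queries. With $i$ uniform, put

$$L(P)=\mathbb E\,\ell_i(\theta_0,\operatorname{Rep}_i(P)),\qquad g(P)=\mathbb E\,\nabla\ell_i(\theta_0,\operatorname{Rep}_i(P)).$$

**Lemma 2 (Replay).** Let Assumptions 1 and 2 hold, and let $\rho\ge\rho_0+2Gr$. Every path in $U$ with $j\ge1$ satisfies

$$L(P)\ge L(P')+\langle g(P),\theta_0-\theta_1\rangle-\tfrac12\beta r^2,\qquad \langle g(P),u_{\theta_0}\rangle\ge s_\rho(\theta_0)-2G\alpha.$$

*Proof.* Write $\delta=\operatorname{Rep}_i(P)$. The choice of $\delta$ and smoothness give

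$$\ell_i(\theta_1,\delta')\le\ell_i(\theta_1,\delta)\le\ell_i(\theta_0,\delta)+\langle\nabla\ell_i(\theta_0,\delta),\theta_1-\theta_0\rangle+\tfrac12\beta r^2.$$

Taking expectations proves the first claim. Next,

$$\ell_i(\theta_0,\delta)\ge\ell_i(\theta_1,\delta)-Gr\ge\ell_i(\theta_1,\delta'')-Gr\ge\ell_i(\theta_0,\delta'')-2Gr.$$

So $\delta$ is $\rho$-active at $\theta_0$ except with probability at most $\alpha$, and Lemma 1 applies. ▫

### 3.3 Algorithm and stationarity transfer

**Algorithm 1: Adversarial training with lookahead**

Input: step length $r$, width $k$, depth $M$, and number of blocks $B$.

The procedure $\operatorname{Look}(\theta,0)$ returns the path $(\theta)$. For $j\ge1$, $\operatorname{Look}(\theta,j)$ sets $u_1=0$ and performs the following steps for $t=1,\dots,k$.

1. Let $P_t$ be $\theta$ followed by the path $\operatorname{Look}(\theta-ru_t,j-1)$.
2. Draw a fresh uniform $i$ and compute $\hat g_t=\nabla\ell_i(\theta,\operatorname{Rep}_i(P_t))$.
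3. Let $u_{t+1}$ be the projection of $u_t+\hat g_t/(G\sqrt k)$ onto the unit ball.

It then returns $P_t$ for an independent uniform $t\in\{1,\dots,k\}$.

The main loop calls $\operatorname{Look}(\cdot,M)$ a total of $B$ times. The first call starts at $\theta_{\rm init}$, and each later call starts at the end of the previous path. The output $\hat\theta$ is uniform among the $BM$ nonfinal points of these paths.

**Theorem 3 (Stationarity transfer for regenerated attacks).** Let Assumptions 1 and 2 hold on the ball of radius $BMr$ around $\theta_{\rm init}$. For every $\rho\ge\rho_0+2Gr$,

$$\mathbb E\,s_\rho(\hat\theta)\le\frac{D}{BMr}+\frac{\eta}{Mr}+\frac{\beta r}2+\frac G{\sqrt k}+2G\alpha.\tag{2}$$

*Proof.* Every point visited lies in the stated ball. Consider one call $\operatorname{Look}(\theta,j)$ with $j\ge1$. Projection is nonexpansive, so

$$\|u_{t+1}-u_\theta\|^2\le\|u_t-u_\theta\|^2-\frac{2}{G\sqrt k}\langle\hat g_t,u_\theta-u_t\rangle+\frac1k.$$

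Summing gives $\sum_t\langle\hat g_t,u_\theta-u_t\rangle\le G\sqrt k$. Given $P_t$ and the earlier history, $\hat g_t$ has mean $g(P_t)$. By the second claim of Lemma 2, the returned path $P=(\theta_0,\dots,\theta_j)$ satisfies

$$\mathbb E\langle g(P),\theta_0-\theta_1\rangle\ge r\big(s_\rho(\theta)-2G\alpha-G/\sqrt k\big).\tag{3}$$

Let $\kappa$ be the sum of the last three terms of (2). We claim that

$$\mathbb E\,[L(P)-R(\theta_j)]\ge-\eta+r\sum_{l<j}\big(\mathbb E\,s_\rho(\theta_l)-\kappa\big).\tag{4}$$

For $j=0$ this is Assumption 2. For $j\ge1$, condition on the selected index $t$ and on $u_t$. The tail $P'$ then has the law of $\operatorname{Look}(\theta-ru_t,j-1)$. Apply the induction hypothesis to it, and add the first claim of Lemma 2 and (3). This proves (4).

Finally, $L(P)\le R(\theta_0)$. Summing (4) over the blocks gives $BMr\,(\mathbb E\,s_\rho(\hat\theta)-\kappa)\le D+B\eta$. ▫

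The attack error appears in (2) divided by the depth, so a deep enough lookahead removes it.

**Corollary 4 (Complexity with local constants).** Let $\rho>\rho_0\ge0$. Let Assumptions 1 and 2 hold on the ball of radius $6(D+\eta+\rho)/\zeta$ around $\theta_{\rm init}$, with $0<\zeta\le G$ and $\alpha\le\zeta/(10G)$. Put

$$\Lambda=\frac\beta{\zeta^2}+\frac{G}{(\rho-\rho_0)\zeta},\qquad M=\max\{1,\lceil13\Lambda\eta\rceil\}.$$

Algorithm 1 achieves $\mathbb E\,s_\rho(\hat\theta)\le\zeta$ with at most $6\lceil13\Lambda D\rceil\,(26G^2/\zeta^2)^M$ queries.

*Proof.* Take $r=2/(5\Lambda\zeta)$, $k=\lceil25G^2/\zeta^2\rceil$, and $B=\lceil13\Lambda D/M\rceil$. Then $2Gr\le\rho-\rho_0$, and each term of (2) is at most $\zeta/5$. The ball is large enough because $BMr\le5.2(D+\eta)/\zeta+r$ and $r\le\rho/\zeta$. One block runs $k^{M-j+1}$ iterations at level $j$, each with $3j+2$ queries of its own. Since $k\ge25$, their total is at most $6k^M$. ▫

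The radius does not involve $G$ or $\beta$. A network with smooth activations therefore always has admissible constants, namely its derivative bounds on that ball.

### 3.4 An exponent that does not depend on ρ

The depth in Corollary 4 is $O(1+m)$ once $\zeta\le\beta(\rho-\rho_0)/G$. A proximal version of the recursion removes this condition, at the price of a larger base.

**Theorem 5 (Every tolerance above the attack error).** Let Assumption 1 hold on $\mathbb R^p$, and let the attack be $\eta$-accurate. Let $\rho>\eta$ and $0<\zeta\le G$. Some algorithm achieves $\mathbb E\,s_\rho(\hat\theta)\le\zeta$ with at most

$$\Big(1+\frac{\beta D}{\zeta^2}\Big)\,\Xi^{\,C(1+m)}\quad\text{queries, where}\quad \Xi=2+m+\frac G\zeta+\frac{G^2}{\beta(\rho-\eta)}.$$

*Proof.* For a finite nonempty list $S$ of weight vectors, put $R_S(y)=\mathbb E\max_{a\in S}\ell_i(y,A_i(a))$. Here $i$ is uniform, and the attacks are independent given $i$. The function $R_S\le R$ is $G$-Lipschitz and $\beta$-weakly convex, and it increases with $S$. An unbiased subgradient costs $2|S|$ queries. Set

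$$\varepsilon=\min\Big\{\frac{\zeta^2}{96\beta},\frac{(\rho-\eta)\zeta}{24G}\Big\}.$$

*The recursion.* A call at $\theta$ returns a path and a list. At depth zero both are $(\theta)$. At depth $j\ge1$, start from $S_1=(\theta)$. Let $\bar y_t$ and $v_t$ be the minimizer and the minimum of

$$\Psi_t(y)=R_{S_t}(y)+\beta\|y-\theta\|^2.$$

For $t=1,\dots,k$, compute a point $y_t$ whose error $e_t=\|y_t-\bar y_t\|$ has conditional mean at most $\varepsilon/G$. Make a call of depth $j-1$ at $y_t$, and obtain a path $P_t$ and a list $T_t$, which contains $y_t$. Append $T_t$ to $S_t$ to form $S_{t+1}$. At the end, return the path $(\theta,P_t)$ for an independent uniform $t$, and the list $S_{k+1}$.

The function $\Psi_t$ is $\beta$-strongly convex. Its minimizer lies in the ball of radius $G/(2\beta)$ around $\theta$, where its stochastic subgradients have norm at most $2G$. Projected stochastic subgradient descent on that ball has mean squared distance at most $4(2G)^2/(\beta^2T)$ from the minimizer after $T$ steps (Rakhlin et al., 2012, Lemma 1). So $T=\lceil16G^4/(\beta\varepsilon)^2\rceil$ steps produce $y_t$.

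*The lists stabilize.* We have $R(\theta)-\eta-G^2/(4\beta)\le v_1\le\dots\le v_{k+1}\le R(\theta)$. Strong convexity and $\Psi_{t+1}\ge\Psi_t$ give $v_{t+1}-v_t\ge\frac\beta2\|\bar y_{t+1}-\bar y_t\|^2$. Since $\Psi_{t+1}$ is $2G$-Lipschitz on the ball,

$$\gamma_t:=R_{S_{t+1}}(\bar y_t)-R_{S_t}(\bar y_t)\le(v_{t+1}-v_t)+2G\sqrt{2(v_{t+1}-v_t)/\beta}.$$

Take $k=\lceil(\eta+G^2/\beta)(2/\varepsilon+32G^2/(\beta\varepsilon^2))\rceil$. By concavity of the square root, the average of $\gamma_1,\dots,\gamma_k$ is at most $\varepsilon$.

*Short proximal steps give stationarity.* By dominated convergence, the directional derivative of $R_{S_t}$ at $\bar y_t$ along $-u_{y_t}$ equals $-\mathbb E\langle\nabla\ell_i(\bar y_t,\delta),u_{y_t}\rangle$. Here $\delta$ is a suitably chosen maximizer of the loss at $\bar y_t$ among the attacks of $S_t$. By minimality of $\bar y_t$, this derivative is at least $-2\beta\|\bar y_t-\theta\|$.

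Let $X\ge0$ be the increase in the best loss at $\bar y_t$ when the attacks of $T_t$ are added. Its mean is $\gamma_t$. Because $y_t\in T_t$, we have $\ell_i(y_t,\delta)\ge\Phi_i(y_t)-\eta-X-2Ge_t$. Markov's inequality, Lemma 1, and smoothness give

$$s_\rho(y_t)\le2\beta\|\bar y_t-\theta\|+\beta e_t+\frac{2G(\gamma_t+2Ge_t)}{\rho-\eta}.\tag{5}$$

*The steps are short on average.* For every $t$,

$$R_{S_{k+1}}(\theta)\ge v_t\ge R_{T_t}(y_t)+\beta\|\bar y_t-\theta\|^2-\gamma_t-Ge_t.$$

Iterate this inequality along the returned path, as in (4). At depth zero use $R_{(y)}(y)\ge R(y)-\eta$, and at the top use $R_S\le R$. Over $B$ consecutive blocks of depth $M$, the mean of $\beta\|\bar y_t-\theta\|^2$ along the paths is then at most $D/(BM)+\eta/M+2\varepsilon$.

Let $\hat\theta$ be uniform among the noninitial points of these paths. By (5) and Jensen's inequality,

$$\mathbb E\,s_\rho(\hat\theta)\le2\sqrt{\beta\Big(\frac D{BM}+\frac\eta M+2\varepsilon\Big)}+\frac{\beta\varepsilon}G+\frac{6G\varepsilon}{\rho-\eta}.$$

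This is at most $\zeta$ for $M=\max\{1,\lceil48m\rceil\}$ and $B=\lceil48\beta D/\zeta^2\rceil$. Each block has at most $2k^M$ iterations, and each list has at most $2k^M$ entries. The total is at most $8BTk^{2M}$ queries, and $k,T\le\Xi^C$. ▫

### 3.5 A family of losses with a common descent direction

We now build $N=2^J-1$ functions on $\mathbb R^N$, for a large integer $J$. All the large ones share a descent direction until the last coordinate reaches 1. An attack can nevertheless reveal them one at a time, with error only $O(J\log J)$.

Label the complete binary tree with $J$ levels by $1,\dots,N$ in depth-first preorder. Each subtree is then an interval of labels that begins with its root. Let $P(v)$ be the path from node 1 to node $v$. Put $Y=\sqrt J$ and $\mu=J(8+2\log J)$, and fix any $H\ge64\mu$.

Define convex functions $h$ and $V$ by $h(0)=V(0)=0$ and

$$h'(y)=\min\{y_+,Y\},\qquad V'(y)=-\frac3{\max\{1,y\}}+(y-Y)_+.$$

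Thus $V(y)=-3y$ for $y\le1$, and $V(y)=-3(1+\log y)+\frac12(y-Y)_+^2$ for $y\ge1$. Using $\log y\le\log Y+(y-Y)_+$, we get

$$V(y)\ge-\mu/J,\qquad V(y)-Yy_+\ge-CJ.\tag{6}$$

The *tree term* of node $v$ is

$$f_v(x)=\sum_{b\in P(v)}V(x_b)+\sum_{(a,b)}h(x_a-x_b),$$

where $(a,b)$ runs over the parent–child pairs of $P(v)$. We have $f_v\ge-\mu$ everywhere, and $f_v\le5J\le\mu$ on $[-\frac12,2]^N$.

Fix two smooth, nonnegative, nondecreasing functions $\psi$ and $\varphi$. The function $\psi$ is 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. The function $\varphi$ has $\varphi'=1$ on $[-1,1]$ and $\varphi'=0$ outside $(-2,2)$. Set

$$\Omega(x)=\sum_s(-x_s-\tfrac12)_+^2+\frac1H\sum_s(x_s-2)_+^2,\qquad E_v=\mu+f_v+\Omega,$$

$$\Sigma_v(x)=\sum_{s=v}^{N-1}\psi(x_s)\varphi(x_{s+1}),\qquad\Gamma_v=He^{-\Sigma_v/H},$$

$$F_v=E_v+\Gamma_v,\qquad g_v=\sqrt{H(H+F_v)}.$$

The function $E_v\ge\Omega\ge0$ is convex. The function $\Gamma_v\in(0,H]$ is nonincreasing in every coordinate. Call coordinate $s$ *large* if $|x_s|>\frac12$. Let $q(x)$ be one plus the last large index, capped at $N$, with $q(x)=1$ if there is none.

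**Lemma 6 (Regularity, locality, and accuracy).**

(a) The gradient $\nabla g_v$ has norm at most $C\sqrt H$ and is $C$-Lipschitz. Also $g_v(0)\le2H$ and $g_N\ge\sqrt2H$.

(b) Let $I$ contain $P(v)$, every large index, and the successor of every large index below $N$. Then $\nabla g_v(x)$ is supported in $I$. Setting the coordinates outside $I$ to zero changes neither $g_v(x)$ nor $\nabla g_v(x)$.

(c) If $v>q(x)$, then $g_v(x)\le g_{q(x)}(x)+C\mu$.

*Proof.* (a) In each of $f_v$, $\Omega$, and $\Sigma_v$, every coordinate enters at most three terms. Each term has a $C$-Lipschitz gradient, and hence so do the sums. A nonnegative function $F$ with a $C$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2CF$. Applied to $\Sigma_v$, this bounds

$$\nabla^2\Gamma_v=e^{-\Sigma_v/H}\big(\nabla\Sigma_v\nabla\Sigma_v^\top/H-\nabla^2\Sigma_v\big)$$

by a constant. So the same inequality applies to $F_v$. The derivative bounds now follow from

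$$\nabla g_v=\frac{\nabla F_v}{2\sqrt{1+F_v/H}},\qquad\nabla^2g_v=\frac{\nabla^2F_v}{2\sqrt{1+F_v/H}}-\frac{\nabla F_v\nabla F_v^\top}{4H(1+F_v/H)^{3/2}}\quad\text{a.e.}\tag{7}$$

The value bounds follow from $F_v(0)=\mu+H$ and $\Gamma_N=H$.

(b) If $s$ is not large, the $s$-th terms of $\Omega$ and $\Sigma_v$ vanish with their gradients, both before and after zeroing. All other terms involve only coordinates in $I$.

(c) Write $q=q(x)$. Since $q<N$, no index $s\ge q$ is large, so $\Gamma_v=\Gamma_q=H$. Let $a$ be the deepest common node of $P(q)$ and $P(v)$. The nodes of $P(v)$ below $a$ have labels above $q$. Hence $f_v\le f_a+h(x_a)+Y/2+2J$.

If $a=q$, then $h(x_a)\le\frac18$, and so $f_v\le f_q+CJ$. Otherwise let $b$ be the child of $a$ in $P(q)$. We have $h(x_a-x_b)\ge h(x_a)-Y(x_b)_+$. By (6), $f_q\ge f_a+h(x_a)-CJ-\mu$. In both cases $F_v\le F_q+C\mu$. Finally, $F\mapsto\sqrt{H(H+F)}$ is increasing with slope at most $\frac12$. ▫

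The next lemma is the central step. It lowers exponentially many tree terms with one vector of constant norm.

**Lemma 7 (Descent on the tree).** Suppose all $x_s>-1$. Let $t$ be the last index with $x_t\ge1$, or $t=0$ if there is none. Then $\partial_sf_v(x)\le0$ for all $s>t$ and all $v$. Moreover, some $w\ge0$ with at most $3J$ nonzero entries satisfies $\|w\|\le8$, $\sum_sw_s(x_s)_+\le7J$, and

$$\langle\nabla f_v(x),w\rangle\le-1\quad(v>t),\qquad\langle\nabla f_v(x),w\rangle\le2\quad(v\le t).$$

*Proof.* Write $[y]=\min\{\max\{1,y\},Y\}$. Let $b>t$ lie on $P(v)$. Then $V'(x_b)=-3$, and the edge below $b$, if any, adds at most 2 to $\partial_bf_v$. So $\partial_bf_v\le-1$. If $b$ has a parent $a$, then

$$\partial_bf_v\le-1-h'(x_a-1)\le-[x_a].\tag{8}$$

This proves the first claim. If $t=0$, take the coordinate vector $w=\mathbf e_1$.

Otherwise write $P(t)=(a_1,\dots,a_l)$ and $y_j=x_{a_j}$. Put $\omega_j=1/\max\{1,y_j\}$ if $y_j\le Y$, and $\omega_j=0$ if $y_j>Y$. Let $j^*$ be the first $j$ with $\sum_{i\le j}\omega_i^2\ge1$, or $j^*=l$ if there is none. For each $j\le j^*$, set

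$$w_{a_j}=\omega_j,\qquad w_b=3/[y_j]\quad\text{for each child }b>t\text{ of }a_j.$$

All other entries are zero. We have $\sum_{j\le j^*}\omega_j^2\le2$ and $[y_j]^{-2}\le\omega_j^2+1/J$. Hence $\|w\|^2\le2+18\cdot3<64$. Also $\sum_sw_s(x_s)_+\le J+6J$.

Fix $v$. Let $j\le j^*$ be maximal with $a_j\in P(v)$, and let $b$ follow $a_j$ on $P(v)$. Then

$$\langle\nabla f_v,w\rangle=-3\sum_{i\le j}\omega_i^2+\sum_{i<j}h'(y_i-y_{i+1})(\omega_i-\omega_{i+1})+\omega_jh'(y_j-x_b)+w_b\,\partial_bf_v,$$

where the last two terms are absent if $v=a_j$. The second sum is nonpositive, because $y_i>y_{i+1}$ implies $\omega_i\le\omega_{i+1}$. The third term is at most $\omega_j(y_j+1)\le2$. The fourth is at most $-3$ if $b>t$, by (8), and it is zero otherwise. So the total is always at most 2.

Now let $v>t$, and let $b'$ be the first node of $P(v)$ with label above $t$. The subtree of its parent is an interval that starts at or before $t$ and contains $b'$. It therefore contains $t$, so the parent is some $a_{j'}$. If $j'\le j^*$, then $b=b'$ and the fourth term is at most $-3$. If $j'>j^*$, then $j=j^*<l$ and the first term is at most $-3$. Either way the total is at most $-1$. ▫

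**Lemma 8 (Common descent direction).** Suppose $x_N<1$. There is a vector $w^\star$, supported on the large indices and at most $3J+1$ others, with $\|w^\star\|\le1$ and $\langle w^\star,x\rangle\le J$, such that

$$\langle\nabla g_v(x),w^\star\rangle\le-\tfrac1{384}\qquad\text{whenever }F_v(x)\ge H/2.$$

*Proof.* We first find $w^1\ge0$, with $\|w^1\|\le16$ and $\langle w^1,x\rangle\le7J+8$, such that each $v$ satisfies

$$\langle\nabla F_v,w^1\rangle\le-\tfrac12\qquad\text{or}\qquad\langle\nabla F_v,w^1\rangle\le\tfrac52-8\Gamma_v/H.\tag{9}$$

Suppose the smallest coordinate $x_b$ is at most $-1$. Take $w^1=\mathbf e_b$. Then $h'(x_b-x_s)=0$ for every $s$, so $\partial_bf_v\le0$. Also $\partial_b\Omega\le-1$ and $\partial_b\Gamma_v\le0$. The first alternative holds for all $v$.

Otherwise take $t<N$ and $w$ from Lemma 7, and put $w^1=w+8\mathbf e_{t+1}$. The term $\Omega$ contributes at most $14J/H\le\frac12$, and $\Gamma_v$ contributes at most zero. This gives the first alternative for $v>t$. For $v\le t$ we have $\partial_{t+1}\Sigma_v\ge\psi(x_t)\varphi'(x_{t+1})=1$. So $\partial_{t+1}\Gamma_v\le-\Gamma_v/H$, which gives the second.

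Next let $\bar x$ be the projection of $x$ onto $[-\frac12,2]^N$, and put $w^2=\bar x-x$. This vector lowers only coordinates above 2, in which $\Gamma_v$ is locally constant. By convexity of $E_v$,

$$\langle\nabla F_v,w^2\rangle\le E_v(\bar x)-E_v(x)\le2\mu-E_v(x).$$

Moreover, $\|w^2\|^2\le H\Omega$ and $\langle w^2,x\rangle\le0$.

Put $w^0=w^1+8w^2/H$. Since $16\mu/H\le\frac14$, the two cases of (9) bound $\langle\nabla F_v,w^0\rangle$ by $-\frac14-8E_v/H$ and by $\frac{11}4-8F_v/H$, respectively. Both are at most $-\frac18(1+F_v/H)$. The first case uses $\Gamma_v\le H$, and the second uses $F_v\ge H/2$.

Take $w^\star=w^0/(16+8\sqrt{\Omega/H})$. The denominator is at least $\max\{16,\|w^0\|\}$ and at most $24\sqrt{1+F_v/H}$. The claim follows from (7). ▫

### 3.6 The lower bound

In this section the algorithm may evaluate the loss at any perturbation it likes. It also receives the gradient in $\delta$, so it can run attacks of its own.

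**Theorem 9 (Exponential lower bound).** There are absolute constants $c,C>0$ with the following property. Suppose

$$m=\beta\eta/\zeta^2\ge C,\qquad\rho\ge\eta,\qquad G\ge C\sqrt{\beta\rho},\qquad D\ge C\rho.$$

For every randomized algorithm that makes at most $\exp(cm/\log m)$ queries, there is an instance on which $s_\rho(\hat\theta)\ge2\zeta$ with probability at least $3/4$. The instance has $n=1$, $\Delta_1=[-1,1]^d$, $d\le m$, and $p\le(\beta\rho/\zeta^2)^{11}$. It satisfies Assumption 1 on $\mathbb R^p$, and its attack is deterministic and $\eta$-accurate.

*Proof.* We work with the family of Section 3.5 and $\theta_{\rm init}=0$, and rescale at the end.

*The instance.* Put $p=\lceil H^{11}\rceil$ and $d=4J$. Independently and uniformly, draw $z_1,\dots,z_N\in\{\pm p^{-1/2}\}^p$ and corners $\delta_1,\dots,\delta_N\in\{\pm1\}^d$. Let $Z$ have columns $z_s$. Call the draw *good* if the corners are distinct and $|\langle z_s,z_{s'}\rangle|\le H^{-5}$ for $s\ne s'$. By Hoeffding's inequality, it fails to be good with probability at most $N^2(2e^{-H/2}+2^{-d})$.

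Fix a smooth function $\gamma\ge1$ with $\gamma=1$ on $[0,1]$ and $\gamma(y)=\sqrt y$ for $y\ge4$. Put $\pi(\theta)=\theta/\gamma(\|\theta\|^2/H^4)$. This map is the identity for $\|\theta\|\le H^2$, and its norm never exceeds $2H^2$. Its first two derivatives are bounded by $C$ and $C/H^2$. With $x(\theta)=Z^\top\pi(\theta)$ and $b_v(\delta)=\prod_{j=1}^d\psi(\delta_v^{(j)}\delta^{(j)})$, define

$$\ell(\theta,\delta)=\sum_vb_v(\delta)\,g_v(x(\theta))+C_1\sqrt H\Big(\sqrt{H^4+\|\theta\|^2}-H^2\Big).\tag{10}$$

The constant $C_1$ is chosen below. The attack returns $\delta_v$ for the first $v$ that maximizes $g_v(x(\theta))$ over $v\le q(x(\theta))$.

For a good draw, the bumps $b_v\in[0,1]$ have disjoint supports, and $b_v(\delta_v)=1$. The sum in (10) therefore has maximum $\max_vg_v$ over $\delta$. By Lemma 6, the shortfall is at most $C\mu$, and $R(0)\le2H$.

*Regularity.* Fix a good draw. For any set $I$ of at most $200H^4$ columns, Gershgorin's theorem gives

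$$\|Z_I^\top Z_I-\mathrm{Id}\|\le200/H\le1.\tag{11}$$

If $\|y\|\le2H^2$, then $\|Z_I^\top y\|^2\le8H^4$ for all such $I$. So $Z^\top y$ has at most $32H^4$ large coordinates. For any two such points, one set $I$ covered by (11) meets the condition of Lemma 6(b) at both. By Lemma 6 and (11), the gradient of $y\mapsto g_v(Z^\top y)$ is $C$-Lipschitz and bounded by $C\sqrt H$ on this ball.

By the chain rule, $g_v(x(\cdot))$ has a $C$-Lipschitz gradient of norm at most $C_2\sqrt H$, for an absolute constant $C_2$. Take $C_1=2(C_2+1)$. Then $\nabla\ell$ is bounded by $C\sqrt H$ and is $C_3$-Lipschitz in $\theta$, for an absolute constant $C_3\ge1$.

*No stationary point before the last coordinate.* We claim that, for a good draw and large $J$,

$$x_N(\theta)<1\quad\Longrightarrow\quad s_{H/10}(\theta)\ge1/2000.\tag{12}$$

If $\|\theta\|\ge H^2$, the last term of (10) dominates. Every gradient then has radial component at least 1.

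Let $\|\theta\|<H^2$, and let $\delta$ be $(H/10)$-active. Since $\max_vg_v\ge\sqrt2H$, exactly one $b_v(\delta)$ is nonzero. For that $v$ we have $b_v(\delta)\ge\frac12$ and $g_v\ge(\sqrt2-\frac1{10})H$. The latter implies $F_v\ge H/2$. Take $w^\star$ from Lemma 8, and apply (11) to the union of the supports of $\nabla g_v$ and $w^\star$. For large $J$,

$$\langle\nabla\ell(\theta,\delta),Zw^\star\rangle\le\frac12\Big(-\frac1{384}+\frac C{\sqrt H}\Big)+\frac{C_1J}{H^{3/2}}\le-\frac1{1000}.$$

The vector $Zw^\star$ does not depend on $\delta$ and has norm at most $\sqrt2$. This proves (12).

*One coordinate per query.* Let the algorithm make $N-1$ queries $(\theta^l,\delta^l)$, and treat its output as $\theta^N$. We let every query return the attack, the loss, and both partial gradients.

Consider a simulated run. It answers query $l$ with $z_s$ and $b_s$ replaced by zero for all $s>l$, and with the attack further restricted to $v\le l$. In this run, query $l$ is independent of $(z_s,\delta_s)_{s\ge l}$. For each $s\ge l$, Hoeffding's inequality gives

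$$\Pr\big(|\langle z_s,\pi(\theta^l)\rangle|>\tfrac12\big)\le2e^{-p/(32H^4)}\le2e^{-H/2}.$$

The point $\delta^l$ has sign pattern $\delta_s$ with probability at most $2^{-d}$. So, with probability at least $1-2N^2(2e^{-H/2}+2^{-d})\ge\frac34$, the draw is good and none of these events occurs.

In that case, at query $l$ the bumps $b_s$ with $s\ge l$ vanish near $\delta^l$, and all large indices are below $l$. Hence $q(x(\theta^l))\le l$. Lemma 6(b) applies with $I=\{1,\dots,l\}$ to every $v\le l$. The simulated and true answers therefore agree, and by induction so do the two runs. The output has $|x_N|\le\frac12$, so (12) applies. By averaging, some fixed good draw makes the algorithm fail with probability at least $\frac34$.

*Scaling.* Replace $\ell$ by $\nu\,\ell(\theta/\lambda,\delta)$, where $\lambda=4000C_3\zeta/\beta$ and $\nu=4000\zeta\lambda$, and rescale the attack accordingly. The gradient becomes $\beta$-Lipschitz, and the bound in (12) becomes $2\zeta$.

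Take $H=10\rho/\nu$ and $J=\lfloor c'm/\log m\rfloor$. Since $\nu$ is a constant multiple of $\zeta^2/\beta$, a small absolute $c'$ makes the shortfall $C\mu\nu$ at most $\eta$. It also ensures $H\ge64\mu$, because $\rho\ge\eta$. The gradients are bounded by $C\sqrt H\,\nu/\lambda\le C\sqrt{\beta\rho}$, and $0\le\inf R\le R(0)\le20\rho$. The bounds on $d$ and $p$ hold, and $N-1\ge\exp(cm/\log m)$. ▫

The upper bounds require $\rho>\eta$. The next example shows that they cannot extend below $\eta$.

**Example 1 (Tolerance below the attack error).** Let $0\le\rho<\eta$ and $n=p=1$. Take

$$\ell(\theta,\delta)=b_1(\delta)\Big(\frac{\eta+\rho}2+\frac{\eta-\rho}4\sin(a\theta+\phi)\Big),$$

with a uniform corner $\delta_1$, a uniform phase $\phi$, and $a>0$ small enough for Assumption 1. The attack $\delta=0$ is $\eta$-accurate. Every $\rho$-active $\delta$ has $b_1(\delta)\ge(\eta-\rho)/(4\eta)$. So $s_\rho(\theta)$ is at least a fixed positive multiple of $|\cos(a\theta+\phi)|$. With $o(2^d)$ queries, all answers are zero with probability $1-o(1)$, and such answers say nothing about $\phi$. Hence no dimension-free budget makes $\mathbb E\,s_\rho(\hat\theta)$ arbitrarily small.

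## 4 Results and Discussion

Section 4.1 combines the bounds. Section 4.2 compares them with earlier guarantees, and Section 4.3 says what they leave open.

### 4.1 The optimal exponent

Let $Q^\star$ be the least number of queries with which some algorithm guarantees $\mathbb E\,s_\rho(\hat\theta)\le\zeta$. The guarantee must hold on every instance with initial gap at most $D$, global constants $G$ and $\beta$, and an $\eta$-accurate attack.

**Corollary 10 (Query complexity).** Under the parameter conditions of Theorem 9, and for $\rho\ge2\eta$,

$$\frac{c\,m}{\log m}\le\log Q^\star\le C\,m\log\frac G\zeta+\log\frac{\beta D}{\zeta^2}.$$

*Proof.* The instance of Theorem 9 has $\mathbb E\,s_\rho(\hat\theta)\ge\frac32\zeta$, which gives the lower bound. The conditions imply $m\le G^2/\zeta^2$ and $G^2/(\beta(\rho-\eta))\le G^2/\zeta^2$. So $\Xi\le(G/\zeta)^C$ in Theorem 5. ▫

With the other parameters fixed, $\log Q^\star=\zeta^{-2+o(1)}$ as $\zeta\to0$. The bounds also say how strong an efficient attack must be. An error $\eta=O(\zeta^2)$ allows a budget polynomial in $1/\zeta$. No polynomial budget suffices if $\eta/(\zeta^2\log(1/\zeta)\log\log(1/\zeta))\to\infty$.

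### 4.2 Comparison with earlier guarantees

| Result | Inner problem | Reachable $\zeta$ | Cost |
|---|---|---|---|
| Sert (2026) | $K$ fixed candidates | any | (1) |
| Jin et al. (2020), Moreau criterion | true maximum, error $\eta$ | $\zeta\gtrsim\sqrt{\beta\eta}$ | polynomial |
| Theorems 5 and 9 | true maximum, error $\eta$ | any | $\exp(\tilde\Theta(\beta\eta/\zeta^2))$ |

Fixed candidates are the case $\eta=0$, with an attack that compares $K$ losses. Corollary 4 then gives

$$O\Big(\frac{G^2}{\zeta^2}+\frac{\beta DG^2}{\zeta^4}+\frac{DG^3}{\rho\zeta^3}\Big)$$

queries. For $\sigma\asymp G$, this lowers the $\rho$-dependent term of (1) by a factor $(G/\zeta)\log(GK/\zeta)$. That special case can also be derived from Cutkosky et al. (2023), and we do not claim it as new. The new regime is $\eta\gg\zeta^2/\beta$. There the conclusion of the fixed-candidate theorem survives, while its polynomial rate fails for every algorithm.

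### 4.3 Limitations

The two exponents differ by logarithmic factors, and the boundary case $\rho=\eta$ is not settled. The hard loss and attack are constructed, and we impose no bound on derivatives in $\delta$. Projected gradient attacks on real networks may be easier to learn from. Assumption 2 is a hypothesis about the attack, and we do not verify it for any architecture. Our bounds do not exploit small variance, so (1) can be better for fixed candidates when $\sigma\ll G$. We ran no experiments.

## 5 Conclusion

An attack with fixed additive error $\eta$ suffices to find $(\rho,\zeta)$-stationary points of the true worst-case loss, for every $\rho>\eta$ and every $\zeta>0$. Fixed candidates and global constants are both unnecessary, and the query count is dimension-free. The scale $\sqrt{\beta\eta}$, which appeared as an error floor in earlier analyses, is where the cost stops being polynomial. Below it, the optimal cost is exponential in $\beta\eta/\zeta^2$, up to logarithmic factors in the exponent.

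## References

1. Blankenship, J. W., & Falk, J. E. (1976). Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, *19*(2), 261–281.
2. Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, *184*, 71–120.
3. Cutkosky, A., Mehta, H., & Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *International Conference on Machine Learning*.
4. Davis, D., & Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, *29*(1), 207–239.
5. Demyanov, V. F., & Malozemov, V. N. (1974). *Introduction to minimax*. Wiley.
6. Hare, W., Sagastizábal, C., & Solodov, M. (2016). A proximal bundle method for nonsmooth nonconvex functions with inexact information. *Computational Optimization and Applications*, *63*(1), 1–28.
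7. Jin, C., Netrapalli, P., & Jordan, M. I. (2020). What is local optimality in nonconvex-nonconcave minimax optimization? *International Conference on Machine Learning*. arXiv:1902.00618.
8. Kiwiel, K. C. (2000). Efficiency of proximal bundle methods. *Journal of Optimization Theory and Applications*, *104*(3), 589–603.
9. Li, J., & Pan, S. (2026). Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.
10. Liu, W., Khan, M., Mancino-Ball, G., & Xu, Y. (2025). A stochastic smoothing framework for nonconvex-nonconcave minEmax problems with applications to Wasserstein distributionally robust optimization. arXiv:2502.17602.
11. Luo, Z., Liu, W., Liu, X., & Chen, X. (2026). A sequential smoothing majorant stochastic approximation method for nonconvex–nonconcave minimax problems. arXiv:2609.11171.
12. Madry, A., Makelov, A., Schmidt, L., Tsipras, D., & Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *International Conference on Learning Representations*.
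13. Nesterov, Yu. (2004). *Introductory lectures on convex optimization*. Kluwer.
14. Rakhlin, A., Shamir, O., & Sridharan, K. (2012). Making gradient descent optimal for strongly convex stochastic optimization. *International Conference on Machine Learning*.
15. Sert, A. (2026). A minimax optimization framework for robust deep learning under adversarial perturbations. *Minimax Theory and its Applications*, *11*(3s), 1–14.
16. Sinha, A., Namkoong, H., & Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *International Conference on Learning Representations*.
17. Wang, Y., Ma, X., Bailey, J., Yi, J., Zhou, B., & Gu, Q. (2019). On the convergence and robustness of adversarial training. *International Conference on Machine Learning*.
18. Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.
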